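# Bisquare τ-estimates for the multivariate linear model with an arbitrary error density

Claude

*Autonomous unpublished manuscript*

**Abstract**

García Ben, Martínez and Yohai stated that τ-estimates for the multivariate linear model are consistent and asymptotically normal when the error density is elliptical and unimodal. We remove both conditions for bisquare τ-estimates with $q\ge2$ responses, M-scale level $\eta\le1/2$ and tuning constants $c_1\le c_2\le1.2\,q\,c_1$. The regressors are independent of the errors and have a finite nonsingular second moment matrix. For every error density, the slope estimates in a model with intercept are strongly consistent, converge at rate $n^{1/2}$, and are asymptotically standard normal after studentization. For every symmetric density this holds for all the coefficients. Neither uniqueness of the population solution nor nonsingularity of a derivative matrix is assumed. Counterexamples show that the condition $q\ge2$ cannot be dropped and that the bound on $c_2/c_1$ has the right order in $q$.

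*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; τ-estimates; Asymmetric errors; Fisher consistency

## 1. Introduction

Consider i.i.d. observations $(x_i,y_i)\in R^p\times R^q$ from the multivariate linear model (MLM)

$$y_i=B_0'x_i+u_i,\qquad 1\le i\le n,\tag{1.1}$$

where the error $u_i$ has distribution $F_0$ and is independent of $x_i$. If there is an intercept and second moments are finite, the least squares slopes are asymptotically normal whatever the shape of $F_0$. High breakdown point estimates based on a bounded loss minimize a nonconvex criterion, and for them the shape matters. Freedman and Diaconis [4] showed that redescending location estimates can be inconsistent even at a symmetric density, depending on the tuning constant.

The τ-estimates were introduced by Yohai and Zamar [15] for univariate regression and by Lopuhaä [9] for location and scatter. García Ben, Martínez and Yohai [5] extended them to the MLM, where they combine breakdown point close to 0.5 with high Gaussian efficiency. Theorems 4 and 5 of [5] state consistency and asymptotic normality, with heuristic proofs, for errors with a unimodal elliptical density. That assumption is needed there to apply a uniqueness theorem of Davies [2].

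Work beyond the elliptical model has followed two lines. The first replaces ellipticity by another shape condition. Tatsuoka and Tyler [13] proved uniqueness of S-functionals for a larger class of symmetric distributions, and Fasano et al. [3] treated univariate S- and MM-regression with strongly unimodal errors. The second line allows general distributions, but assumes that the population problem has a unique solution and that a derivative matrix is nonsingular there. Results of this type are given in [9] for τ-estimates, by Lopuhaä et al. [11] for S-estimates, and by Lopuhaä [10] for MM-estimates; see also Kudraszow and Maronna [7]. It is also well known that the true slopes solve the population estimating equations under asymmetry (Carroll and Welsh [1]). For a nonconvex criterion, this does not imply that they give the global minimum.

In this paper we show that, with at least two responses, the bisquare τ-estimates need none of these assumptions, provided that $c_1\le c_2\le1.2\,q\,c_1$ and the M-scale level is at most 1/2. The error density may be skewed, multimodal and without moments. The population scatter matrix need not be unique. Even so, in a model with intercept the slope estimates are consistent, and after studentization they are asymptotically standard normal. The estimates are exactly those of [5], so their breakdown point and Gaussian efficiency are unchanged. The results are specific to the bisquare family, which is the one used in [5].

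Section 2 recalls the estimates. Section 3 establishes Fisher consistency, with a curvature bound that does not depend on $F_0$. Section 4 gives the asymptotic results, and Section 5 the counterexamples. All proofs of the theorems are in the Appendix.

## 2. τ-estimates based on the bisquare function

Primes denote transposition and dots denote derivatives. Put

$$f(z)=1-(1-z)_+^3,\qquad z\ge0 .$$

This function is concave and twice continuously differentiable. The bisquare loss with constant $c$ is $\rho_c(v)=(c^2/6)f(v^2/c^2)$. Given constants $c_1,c_2$, let

$$a=c_1^2/c_2^2,\qquad f_1(z)=f(z),\qquad f_2(z)=f(az).$$

Let $d_i$ be the Mahalanobis norms of the residuals $y_i-B'x_i$ with respect to $\Sigma$. Their M-scale $s$ solves $n^{-1}\sum\rho_{c_1}(d_i/s)=\eta\max\rho_{c_1}$. The τ-estimate of [5] minimizes $\det\Sigma$ subject to a fixed value of $s^2n^{-1}\sum\rho_{c_2}(d_i/s)$.

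Put $V=c_1^2s^2\Sigma$ and $z_i(B,V)=(y_i-B'x_i)'V^{-1}(y_i-B'x_i)$. In these terms the τ-estimate $(\tilde B_n,\tilde V_n)$ minimizes

$$J_n(B,V)=(\det V)^{1/q}\,\frac1n\sum_{i=1}^nf_2(z_i(B,V))\tag{2.1}$$

over all $B$ and all positive definite $V$ such that

$$\frac1n\sum_{i=1}^nf_1(z_i(B,V))=\eta.\tag{2.2}$$

When there are several solutions, any measurable choice may be used. The case $c_2=c_1$ gives the S-estimate. Our condition on the constants is the following.

(A1) $q\ge2$, $\ 0<\eta\le1/2$ and $c_1\le c_2\le1.2\,q\,c_1$.

**Remark.** Condition A1 holds for all the constants in Tables 1 and 2 of [5] with $q\ge2$ and $c_2\ge c_1$. The largest ratio is $c_2/c_1=6.06/2.66<2.4$, for $q=2$. In particular, A1 covers $\eta=1/2$ with 95% Gaussian efficiency for every tabulated $q\ge2$. The three entries with $c_2<c_1$ are less efficient than the corresponding S-estimate.

## 3. Fisher consistency

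The only condition on the errors in this section excludes an exact fit. It holds whenever $F_0$ has a density.

(A2) Every affine hyperplane of $R^q$ has $F_0$-probability less than $1-\eta$.

The residual at $B$ is $u-m$, where $m=(B-B_0)'x$ is independent of $u$. To treat all regressor distributions together, we let $m$ have an arbitrary distribution $\nu$ on the one-point compactification $R^q\cup\{\infty\}$. Define

$$R_j(\nu,V)=Ef_j\big((u-m)'V^{-1}(u-m)\big),\qquad J(\nu,V)=(\det V)^{1/q}R_2(\nu,V),$$

where the integrand is 1 if $m=\infty$. We call $(\nu,V)$ *feasible* if $R_1(\nu,V)=\eta$, and consider the problem

$$\text{minimize }J(\nu,V)\text{ over all feasible }(\nu,V).\tag{3.1}$$

We identify $\theta=(\mu,V)$ with $(\delta_\mu,V)$, where $\delta_\mu$ is the point mass at $\mu$. With $z_\theta=(u-\mu)'V^{-1}(u-\mu)$, put

$$\lambda(\theta)=\frac{E[f_2(z_\theta)-z_\theta\dot f_2(z_\theta)]}{E[z_\theta\dot f_1(z_\theta)]},\qquad g_\theta=f_2+\lambda(\theta)f_1,\qquad w_\theta=\dot g_\theta,\tag{3.2}$$

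and

$$\begin{aligned}H(\theta)&=E\big[w_\theta(z_\theta)I+2\dot w_\theta(z_\theta)(u-\mu)(u-\mu)'V^{-1}\big],\\ S(\theta)&=E\big[w_\theta^2(z_\theta)(u-\mu)(u-\mu)'\big].\end{aligned}\tag{3.3}$$

Finally, let $L_\theta(m)=Eg_\theta((u-m)'V^{-1}(u-m))$ for $m\in R^q$.

**Theorem 1.** *Assume A1 and A2.*

(a) *Problem (3.1) has a solution, and in every solution $\nu$ is a point mass at some $\mu\in R^q$. The set $\Theta^*$ of solutions $(\mu,V)$ is compact.*

(b) *For every $\theta=(\mu,V)\in\Theta^*$ and $v\in R^q$,*

$$L_\theta(\mu+v)-L_\theta(\mu)\ge\frac{a^2\eta^2}{150}\,f_2(v'V^{-1}v).\tag{3.4}$$

*Moreover, $H(\theta)$ and $S(\theta)$ are nonsingular.*

(c) *If $u$ and $-u$ have the same distribution, then $\mu=0$ for every $(\mu,V)\in\Theta^*$.*

By (a), a fit whose error varies with $x$ is never optimal. The set $\Theta^*$ consists of the τ-functionals of location and scatter of $F_0$.

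**Remark.** The set $\Theta^*$ can have several points, even for a smooth symmetric density. Take $q=2$, $\eta=1/2$, and let $F_0$ be the equal mixture of $N(0,\mathrm{diag}(1,\varepsilon^2))$ and $N(0,\mathrm{diag}(\varepsilon^2,1))$. By symmetry a unique solution would have the form $(0,\sigma I)$, and its criterion stays away from zero as $\varepsilon\to0$. However, for a large constant $C$ and any small $\delta$, the matrix $V=\mathrm{diag}(C/\delta,\delta^2)$ gives $R_1<1/2$ once $\varepsilon$ is small. The minimum is then at most $(C\delta)^{1/2}$.

## 4. Consistency and asymptotic normality

An asymmetric distribution has no natural center, so we distinguish two cases.

(A3) One of the following holds.

- Case I: the model has an intercept, that is, $x_{ip}=1$.
- Case S: $u$ and $-u$ have the same distribution.

In Case I, let $\Delta_n$ be the first $p-1$ rows of $\tilde B_n-B_0$, and let $\mu_n'$ be its last row. In Case S, let $\Delta_n=\tilde B_n-B_0$ and $\mu_n=0$. The regressors must identify $B_0$:

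(A4) $P(b'x=0)<1$ for all $b\ne0$.

**Theorem 2.** *Assume A1–A4. With probability one the τ-estimate exists for all large $n$ and, for every choice of solutions, $\Delta_n\to0$ and the distance from $(\mu_n,\tilde V_n)$ to $\Theta^*$ tends to zero.*

For the limit distribution we add the moment condition used in [5].

(A5) $E\|x\|^2<\infty$.

Let $Q$ be the covariance matrix of the first $p-1$ regressors in Case I, and let $Q=E(xx')$ in Case S. Its sample version is denoted by $\hat Q_n$. Put

$$\Omega(\theta)=H(\theta)^{-1}S(\theta)H(\theta)'^{-1}.$$

Define $\hat\Omega_n$ by the same formula, using in (3.2) and (3.3) sample means, the residuals $y_i-\tilde B_n'x_i$ and $\tilde V_n$ in place of expectations, $u-\mu$ and $V$. Finally, let

$$\varphi_\theta(u)=g_\theta(z_\theta)/R_2(\theta),$$

and let $Z$ be the continuous centered Gaussian process on $\Theta^*$ with the same covariance function as $\varphi_\theta(u)$.

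**Theorem 3.** *Assume A1–A5. Then $n^{1/2}\Delta_n$ is bounded in probability. Suppose in addition that $F_0$ has a Lebesgue density. Then:*

(a) *The process $Z$ has almost surely a unique minimizer $\theta_\infty$, and*

$$n^{1/2}\,\mathrm{vec}\,\Delta_n\to^D\big(\Omega(\theta_\infty)\otimes Q^{-1}\big)^{1/2}\xi,$$

*where $\xi$ is a standard normal vector independent of $\theta_\infty$.*

(b) $n^{1/2}\big(\hat\Omega_n\otimes\hat Q_n^{-1}\big)^{-1/2}\mathrm{vec}\,\Delta_n\to^DN(0,I)$.

*If $\Theta^*$ is a single point, (a) and (b) hold without a density.*

For the unimodal elliptical errors of [5], $\Theta^*$ is a single point and Case S of part (a) is Theorem 5 of that paper, for the losses considered here. In general the limit in (a) is a mixture of normal distributions. To apply (b), one need not know whether the mixture is trivial.

**Corollary.** *Assume A1–A5 and that $F_0$ has a density. Wald tests and confidence ellipsoids based on $\hat\Omega_n\otimes\hat Q_n^{-1}/n$ have asymptotically their nominal level, for the slopes in Case I and for all the coefficients in Case S.*

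## 5. Counterexamples

The restrictions on $q$ and on the size of $c_2$ in A1 cannot be omitted.

**Theorem 4.** *Let $\eta=1/2$, and consider models with an intercept and one Bernoulli regressor.*

(a) *For $q=1$ and $c_2=c_1$, the conclusion $\Delta_n\to0$ of Theorem 2 fails for such a model whose errors follow a symmetric mixture of two normal distributions.*

(b) *There is an absolute constant $C_0$ with the following property. If $q\ge1$ and $c_2\ge C_0\,q\,c_1$, there is such a model, with errors following a mixture of three normal distributions, in which almost surely every sequence of τ-estimates has slope error satisfying $\liminf\|\Delta_n\|>0$.*

Thus, increasing $c_2$ to gain Gaussian efficiency eventually destroys consistency under some skewed error distributions. The first failure occurs when $c_2/c_1$ is of order $q$. We do not claim that the constant 1.2 is the best possible.

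## Appendix

### A.1. Theorem 1

The proof uses Lemmas A.1–A.4. The first two are inequalities for the bisquare function, and the notation in their proofs is local.

**Lemma A.1.** *If $s^2\le z$ and $d\ge0$, then*

$$f(z-2ds+d^2)-f(z)\ge f(d^2)\Big[1-2f(z)+\dot f(z)\big(z-\tfrac76s^2\big)\Big]-2d(1-d^2)_+^2\,\dot f(z)\,s .$$

**Proof.** Put $t=(1-z)_+$, $b=(1-d^2)_+$, $h=tb$, $A=1-b^3$ and $t_*=(1-z+2ds-d^2)_+$. The claim is that

$$F:=h^3+6h^2ds+A\big[1-t^3-3t^2z+\tfrac72t^2s^2\big]-t_*^3\ge0 .$$

If $z\ge1$, then $F=A-t_*^3$. This is nonnegative for $d\ge1$, and for $d<1$ it is smallest at $z=s=1$. If $z\le1\le d$, only $t_*$ depends on $d$, and it is largest at $d=1$. By continuity we may therefore assume $z<1$ and $0<d<1$.

Put $G=1+b+b^2$ and $C=1+t+t^2$. Then

$$A=d^2G,\qquad 1-t^3=zC,\qquad G\ge3b,\qquad C\ge3t .$$

*Step 1: reduction to $z=s^2$.* Suppose first that $s\ge d/2$. Then $v=2s-zd\ge0$, $t_*=h+dv$, and

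$$\frac F{d^2s^2}=\frac z{s^2}\big[3h^2+G(1+t-2t^2)\big]+\frac72Gt^2-\frac{v^2}{s^2}(3h+dv).$$

For fixed $z$ this is nonincreasing in $s$, so it suffices to take $s=z^{1/2}$.

Suppose next that $s<d/2$. Fix $s$ and let $t=1-z$ vary in $(0,1-s^2]$. With $e=d^2-2ds>0$,

$$F=A(1-3t^2+2t^3)+b^3t^3+Kt^2-(t-e)_+^3,$$

where $K$ does not depend on $t$. Let $r=\min(1,e/t)$. Then

$$\frac{\partial}{\partial t}\frac F{t^2}=-2A(t^{-3}-1)+b^3-(1-r)^2(1+2r).$$

By expansion and convexity,

$$(1-r)^2(1+2r)\ge(1-r^2)^3\ge b^3-3b^2(r^2-d^2).$$

Since $d^2+b=1$, the Cauchy–Schwarz inequality gives $(d-2s)^2\le1+4z/b$. Hence

$$3b^2(r^2-d^2)\le\frac{3d^2[b^2(1-t^2)+4zb]}{t^2}\le\frac{18d^2bz}{t^2}\le\frac{2d^2GzC}{t^3}=2A(t^{-3}-1).$$

Thus $F/t^2$ is nonincreasing in $t$, and it suffices to take $t=1-s^2$.

*Step 2: the case $z=s^2$.* Put $\pi=sd$, $m=1-\pi$ and $\omega=(s-d)^2$. Then $m^2=h+\omega$ and

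$$F=h^3+6h^2\pi+\pi^2G(C+t^2/2)-t_*^3 .$$

If $t_*=0$, then $GC\ge9h$ gives $F\ge h(h+3\pi)^2\ge0$.

Otherwise $t_*=h+\pi(2-\pi)$. Substituting the identity $GC=3-3\pi^2+\pi^4+3h(1-\pi^2)+3h^2$, we obtain

$$F=\pi^2\big(E_0+Gt^2/2\big),\qquad E_0=3\omega(1-2h)-2\pi m^3 .$$

It remains to show that $E_0+Gt^2/2\ge0$. Note that $Gt^2\ge3h^2$. For $h\ge1/2$ the claim follows from

$$E_0+h^2=(m^2+1-3h)^2+m^2\pi^2+(2h-1)(1-h).$$

For $h<1/2$ and $\pi\le0$ we have $E_0\ge0$. Let now $h<1/2$ and $\pi>0$, so that $0<m<1$ and $2\pi m\le1/2$.

- If $h\ge3/8$, then $2\pi m^3\le27/128\le3h^2/2$.
- If $1/3\le h<3/8$, then $2\pi m^3\le(\omega+h)/2\le3\omega(1-2h)+3h^2/2$.
- If $h<1/3$ and $s\le d$, then $m\le t$, and so $2\pi m^3\le t^2/2$.

In the remaining case, $h<1/3$ and $s>d$. Then $m\le b$, so $G\ge1+m+m^2\ge6\pi m$. Also $s^2=1-t\le1-h\le2(1-2h)$. Since $m=t+s(s-d)$, the Cauchy–Schwarz inequality yields

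$$2\pi m^3\le2\pi m\Big(\frac2G+\frac{s^2}{3(1-2h)}\Big)\Big(\frac{Gt^2}2+3\omega(1-2h)\Big).$$

The factor in front of the last parenthesis is at most $2/3+1/3=1$. □

**Lemma A.2.** *Assume A1. Let $\lambda>0$, $g=f_2+\lambda f_1$ and $w=\dot g$. Let $s,z$ be real random variables with $s^2\le z$, and put $T=Ef_2(z)$. Suppose that*

$$Ef_1(z)=\eta,\qquad E[w(z)s]=0,\qquad E[w(z)z]=T,\qquad E[w(z)s^2]=T/q.\tag{A.1}$$

*Then, for all $d>0$,*

$$\Phi(d):=Eg(z-2ds+d^2)-Eg(z)\ge\frac{a^2\eta^2}{150}f_2(d^2).$$

**Proof.** Let $k=1/a-1$. By A1, $0\le k\le3q^2/2-1$. Write $w_j=\dot f_j(z)$ and define

$$P=\lambda E(w_1z),\qquad Y_1=\lambda E(w_1s^2),\qquad Y_2=E(w_2s^2),\qquad M=E(w_2s).$$

By (A.1),

$$P=T-E(w_2z),\qquad Y_1\le P,\qquad Y_1+Y_2=T/q,\qquad\lambda E(w_1s)=-M .$$

Since $af_1\le f_2\le f_1$, we have $a\eta\le T\le1/2$. For $0\le\zeta\le1$,

$$f(\zeta)-\zeta\dot f(\zeta)=3\zeta^2-2\zeta^3\ge f(\zeta)^2/3,$$

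and the inequality between the outer terms also holds for $\zeta>1$. Hence $P\ge T^2/3\ge a^2\eta^2/3$. It is therefore enough to prove that $\Phi(d)\ge f_2(d^2)P/50$.

*Step 1: application of Lemma A.1.* Put

$$b_1=(1-d^2)_+,\qquad b_2=(1-ad^2)_+,\qquad A_j=1-b_j^3=f_j(d^2),\qquad\varrho=A_1/A_2-1 .$$

Apply Lemma A.1 to $(s,z,d)$ and to $(a^{1/2}s,az,a^{1/2}d)$, and take expectations. Dropping the nonnegative term $\lambda A_1(1-2\eta)$, we get

$$\frac{\Phi(d)}{A_2}\ge1-T-\frac{7T}{6q}+\varrho\Big(P-\frac76Y_1\Big)-\frac{2d(b_2^2-b_1^2)}{A_2}|M|.\tag{A.2}$$

*Step 2: the term containing $M$.* We have $0\le w_2-aw_1\le w_2$ and $E[(w_2-aw_1)s]=(1+a/\lambda)M$. The identity $\dot f(\zeta)=3(1-f(\zeta))+\zeta\dot f(\zeta)$ gives $Ew_2=a(3-2T-P)$ and $Ew_1\ge3/2$. By the Cauchy–Schwarz inequality,

$$M^2\le3aUY_2,\qquad\text{where } U=\tfrac12-\tfrac23T-\tfrac13P\ge0 .$$

If $b_2=0$, put $\gamma=0$. In this case $\varrho$ and the last term of (A.2) vanish. Otherwise put $r=b_1/b_2\in[0,1]$ and

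$$\gamma=\frac{b_2^3(1-r^2)^2}{A_2},\qquad\text{and note that}\qquad\varrho=\frac{b_2^3(1-r^3)}{A_2}.$$

Since $ad^2=1-b_2\le A_2/(3b_2)$,

$$\frac{2d(b_2^2-b_1^2)}{A_2}|M|\le2(\gamma UY_2)^{1/2}\le U+\gamma Y_2 .$$

From $b_2-b_1\le k(1-b_2)$ we obtain $b_2^3(1-r)/A_2\le k/3$. Also $(1-r^2)^2\le1-r^3$ and $(1-r)(1+r)^2\le32/27$. Consequently

$$0\le\gamma\le\varrho\le k,\qquad\gamma\le2k/5 .$$

We claim that

$$\varrho\Big(P-\frac76Y_1\Big)-\gamma Y_2\ge-k\Big(\frac{2T}{5q}-\frac{7P}{30}\Big)_+ .\tag{A.3}$$

If $T/q\ge P$, write the left side as $\varrho(P-Y_1)-\varrho Y_1/6-\gamma Y_2$. This is at least $-\gamma(T/q-P)-kP/6$, which gives (A.3). If $T/q<P$, the left side is at least $-\varrho(7T/(6q)-P)$, and $7T/(6q)-P\le2T/(5q)-7P/30$. This proves the claim.

Combining these bounds, $\Phi(d)/A_2$ is at least the smaller of

$$\frac12-\frac{T-P}3-\frac{7T}{6q}\qquad\text{and}\qquad\frac12-\alpha T+\beta P,\tag{A.4}$$

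where

$$\alpha=\frac13+\frac1q\Big(\frac76+\frac{2k}5\Big),\qquad\beta=\frac13+\frac{7k}{30}.$$

*Step 3: the two quantities in (A.4).* Since $T-P=E(w_2z)\le4/9$ and $q\ge2$, the first is at least $1/2-4/27-7/24=13/216>P/50$. If $\alpha\le1$, the second is at least $P/3$.

Suppose that $\alpha>1$, and put $\vartheta=\frac34(\alpha-\frac89)$ and $\zeta_0=1/(1+2\vartheta)$. Since $\alpha\le11/12+k/5$, we have $k>5/12$ and $\vartheta\le1/48+3k/20\le k/2$. Thus $a\le\zeta_0<1$.

Consider $\chi(\zeta)=f(\zeta)-\vartheta[f(\zeta)-\zeta\dot f(\zeta)]$. Its derivative is $3(1-\zeta)_+(1-\zeta/\zeta_0)$, so its maximum is $\chi(\zeta_0)=\zeta_0(3-\zeta_0)/2$. On $[0,\zeta_0)$ the ratio of $\dot\chi(\zeta)$ to the derivative of $f(\zeta/\zeta_0)$ is increasing. Hence $\chi$ is there a convex function of $f(\zeta/\zeta_0)$ and lies below its chord. It follows that

$$\chi(\zeta)\le\chi(\zeta_0)f(\zeta/\zeta_0)\le\chi(\zeta_0)f(\zeta/a)\qquad\text{for all }\zeta\ge0 .$$

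Putting $\zeta=az$ and taking expectations gives $T-\vartheta P\le\chi(\zeta_0)/2$. Moreover,

$$\frac1{\chi(\zeta_0)}=\frac23\Big(\frac1{\zeta_0}+\frac1{3-\zeta_0}\Big)\ge\frac89+\frac43\vartheta=\alpha .$$

Therefore

$$\tfrac12-\alpha T+\beta P\ge\big[\beta-\tfrac34\alpha(\alpha-\tfrac89)\big]P .$$

The expression in square brackets is a concave function of $k$, so it suffices to bound it at the ends of $[0,3q^2/2-1]$. At $k=0$ it exceeds $0.3$. At $k=3q^2/2-1$ we have $\beta=0.35q^2+0.1$ and $1<\alpha\le3q/5+43/60$. There the expression is at least $0.08q^2-0.245q+0.19$, which is at least $1/50$ for $q\ge2$. □

**Lemma A.3.** *Assume A2, with any $q\ge1$ and $0<a\le1$.*

(a) *If $R_1(\nu_n,V_n)\to\eta$ and $\det V_n$ is bounded, then along a subsequence $(\nu_n,V_n)$ converges to a feasible pair $(\nu,V)$, and $J(\nu_n,V_n)\to J(\nu,V)$.*

(b) *At a feasible pair, $z=(u-m)'V^{-1}(u-m)$ satisfies $E[z\dot f_1(z)]>0$. If $\nu(R^q)=1$, every $V$ has exactly one feasible multiple.*

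Convergence of $\nu_n$ is weak convergence. Terms containing a derivative of $f_j$ are taken to be zero when $m=\infty$.

**Proof.** There is $\delta>0$ such that every slab of width at most $\delta$ has $F_0$-probability at most $1-\eta-\delta$. Otherwise, by tightness, a subsequence of shrinking slabs would converge to a hyperplane violating A2.

If $R_1(\nu,V)<\eta+\delta$, some translate of the ellipsoid $\{r:r'V^{-1}r<1\}$ has probability greater than $1-\eta-\delta$. This bounds the smallest eigenvalue of $V$ from below. Part (a) now follows from the weak compactness of the set of distributions $\nu$ and the joint continuity of $R_j$.

We also have $P(z=0)<1-\eta$. If $E[z\dot f_1(z)]=0$ at a feasible pair, then $f_1(z)\in\{0,1\}$ almost surely, and so $P(z=0)=1-\eta$, a contradiction. If $\nu(R^q)=1$, the function $\sigma\mapsto R_1(\nu,\sigma V)$ decreases continuously from $P(z>0)>\eta$ to 0. Its derivative is negative wherever it equals $\eta$. □

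The next lemma gives the first order conditions for (3.1). The condition on $\nu$ is analogous to the gradient condition for mixture likelihoods in Lindsay [8].

**Lemma A.4.** *Assume A2 and $0<a\le1$, and let $(\nu,V)$ solve (3.1). Put $r=u-m$, $z=r'V^{-1}r$ and $T=R_2(\nu,V)$. Define $\lambda,g,w$ as in (3.2), using this $z$. Then $\lambda>0$ and*

$$E[w(z)rr']=(T/q)V.\tag{A.5}$$

*Every point $m_0$ of the support of $\nu$ is finite and minimizes $L(m_0)=Eg((u-m_0)'V^{-1}(u-m_0))$ over $R^q$.*

**Proof.** By Lemma A.3(b), $\lambda$ is well defined. It is positive because $P(z>0)>0$, and its definition gives $E[w(z)z]=T$.

Consider a path $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu_1$, $V_\varepsilon=V+\varepsilon V_1$, with $\varepsilon\ge0$ and $V_1$ symmetric. By the implicit function theorem, $(\nu_\varepsilon,\sigma_\varepsilon V_\varepsilon)$ is feasible for a differentiable $\sigma_\varepsilon$ with $\sigma_0=1$. On feasible pairs,

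$$\log J=q^{-1}\log\det V+\log[R_2+\lambda(R_1-\eta)].$$

At $(\nu,V)$ the derivative of the right side with respect to the scale of $V$ is $1-E[w(z)z]/T=0$. Hence

$$q^{-1}\log\det V_\varepsilon+(R_2+\lambda R_1)(\nu_\varepsilon,V_\varepsilon)/T$$

has a nonnegative derivative at $\varepsilon=0$.

Taking $\nu_1=\nu$ and both signs of $V_1$ gives (A.5). Taking $V_1=0$ and $\nu_1=\delta_{m_0}$ gives $L(m_0)\ge\int L\,d\nu$ for every $m_0$. Since $L$ is continuous, the support of $\nu$ consists of minimizers of $L$. It excludes $\infty$, because $L(\infty)=1+\lambda>T+\lambda\eta=\int L\,d\nu$. □

**Proof of Theorem 1.** At feasible pairs $R_2\ge a\eta$, so a bound on $J$ gives a bound on $\det V$. By Lemma A.3 the set of solutions is nonempty and compact.

Let $(\nu,V)$ be a solution. After a linear transformation of $u$ we may assume $V=I$. Suppose that $\nu$ is not a point mass. We first replace it by a feasible distribution with exactly two support points $m_1\ne m_2$, taken from the support of $\nu$. If $R_1(\delta_{m_0},I)=\eta$ throughout the support, take any two points with equal weights. Otherwise take one point where $R_1<\eta$ and one where $R_1>\eta$, with the weights that make the mixture feasible.

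By Lemma A.4, $R_2+\lambda R_1$ is constant on the support of $\nu$. The new distribution therefore has the same value of $R_2$ and is again a solution. From now on $\nu,\lambda,g,w,L$ refer to this two-point solution.

Write $m_2-m_1=de$, with $d>0$ and $\|e\|=1$. Let $z=\|r\|^2$. Put $s=e'r$ when $m=m_1$ and $s=-e'r$ when $m=m_2$. The gradient of $L$ vanishes at both points, so $E[w(z)s]=0$. The other conditions in (A.1) follow from feasibility and (A.5).

Now $z-2ds+d^2$ equals $\|u-m_2\|^2$ when $m=m_1$, and $\|u-m_1\|^2$ when $m=m_2$. Since $m$ is independent of $u$ and $L(m_1)=L(m_2)$, we get $\Phi(d)=0$. This contradicts Lemma A.2 and proves (a).

For $\nu=\delta_\mu$, Lemma A.2 applies with $s=e'(u-\mu)$ for every unit vector $e$, and gives (3.4). It follows that the Hessian of $L_\theta$ at $\mu$, which equals $2V^{-1}H(\theta)$, is positive definite. The matrix $S(\theta)$ is positive definite by (A.5). This proves (b).

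If $F_0$ is symmetric, $L_\theta$ is even. By (3.4) its only minimizer is $\mu$, so $\mu=0$. □

### A.2. Theorem 2

Let $\nu_B$ be the distribution of $(B-B_0)'x$. Let $J_0$ be the infimum of $J(\nu_B,V)$ over the feasible pairs of this form.

**Lemma A.5.** *Assume A2, with any $q\ge1$ and $0<a\le1$. The following holds with probability one. Let $(B_n,V_n)$ satisfy (2.2) and come within $1/n$ of the infimum of (2.1) under that constraint. Then every subsequence of $(\nu_{B_n},V_n)$ has a further subsequence converging to a feasible pair $(\nu,V)$ with $J(\nu,V)\le J_0$.*

**Proof.** The functions $(x,y)\mapsto(y-B'x)'V^{-1}(y-B'x)$ lie in a finite-dimensional vector space, and $f_j$ is monotone and bounded. Their compositions form a bounded VC-subgraph class [14, Section 2.6]. Thus, almost surely,

$$\sup_{B,V}\Big|\frac1n\sum_{i=1}^nf_j(z_i(B,V))-R_j(\nu_B,V)\Big|\to0,\qquad j=1,2 .$$

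By Lemma A.3(b), any feasible $(\nu_B,V)$ can be made to satisfy (2.2) by multiplying $V$ by a factor tending to one. Therefore $\limsup J_n(B_n,V_n)\le J_0$. Under (2.2) the average in (2.1) is at least $a\eta$, so $\det V_n$ is bounded. Now apply Lemma A.3(a). □

**Proof of Theorem 2.** Every solution of (3.1) has the form $(\nu_B,V)$. In Case I this follows from Theorem 1(a), and in Case S from Theorem 1(c). Hence every limit in Lemma A.5 is a pair $(\delta_\mu,V)$ with $(\mu,V)\in\Theta^*$.

Let $B^*$ be $B_0$ with $\mu'$ added to its last row in Case I, and let $B^*=B_0$ in Case S. Along the subsequence, $(B_n-B^*)'x\to0$ in probability under the distribution of $x$. This forces $B_n\to B^*$. Otherwise, dividing by $\|B_n-B^*\|$ and passing to a limit, we would find $D\ne0$ with $D'x=0$ almost surely, contrary to A4.

This argument applies to every sequence of approximate minimizers. For large $n$ they therefore all lie in a fixed compact set of pairs $(B,V)$ with $V$ positive definite. By continuity the minimum is attained, and the stated convergence follows. □

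### A.3. Theorem 3

We use Lemma 2.6 of Kim and Pollard [6]. It states that a continuous Gaussian process on a σ-compact metric space, whose increments between distinct points have positive variance, almost surely does not attain its supremum at two distinct points.

**Lemma A.6.** *Assume A1 and that $F_0$ has a density. Then $Z$ has almost surely a unique minimizer on $\Theta^*$.*

**Proof.** Let $\theta_j=(\mu_j,V_j)\in\Theta^*$, $j=1,2$, and suppose that $\varphi_{\theta_1}-\varphi_{\theta_2}$ is $F_0$-almost surely constant. The gradient of a $C^1$ function vanishes at Lebesgue-almost every point of a level set. Hence the gradients of $\varphi_{\theta_1}$ and $\varphi_{\theta_2}$ agree $F_0$-almost surely.

The gradient of $\varphi_{\theta_j}$ is a scalar multiple of $V_j^{-1}(u-\mu_j)$, and by (A.5) it is nonzero with positive probability. So $V_1^{-1}(u-\mu_1)$ and $V_2^{-1}(u-\mu_2)$ are parallel on a set of positive Lebesgue measure. Their $2\times2$ minors are polynomials in $u$, and therefore vanish identically.

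The quadratic terms show that every nonzero vector is an eigenvector of $V_2V_1^{-1}$, so $V_2=\sigma V_1$. Then $u-\mu_1$ and $u-\mu_2$ are parallel for all $u$, and since $q\ge2$ this gives $\mu_1=\mu_2$. By Lemma A.3(b), $\sigma=1$. The result of Kim and Pollard now applies to $-Z$, and a minimizer exists by compactness. □

**Proof of Theorem 3.** In Case S let $\bar x=x$. In Case I let $\bar x$ consist of the first $p-1$ regressors, centered at their expectation. Write

$$(\tilde B_n-B_0)'x=\hat\mu_n+\Delta_n'\bar x,\qquad\hat\theta_n=(\hat\mu_n,\tilde V_n).$$

By Theorem 2, $\Delta_n\to0$ and $\mathrm{dist}(\hat\theta_n,\Theta^*)\to0$.

Let $\mathcal U$ be a compact neighborhood of $\Theta^*$ on which $E[z_\theta\dot f_1(z_\theta)]>0$ and $H(\theta)$ is nonsingular. In Case S we keep $\mu=0$ throughout $\mathcal U$. Let $P_n$ denote the sample mean and $\mathbb G_n=n^{1/2}(P_n-E)$. Put $\psi_\theta(u)=w_\theta(z_\theta)(u-\mu)$ and

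$$Z_n(\theta)=\mathbb G_n\varphi_\theta,\qquad W_n(\theta)=\mathbb G_n[\bar x\psi_\theta(u)'].$$

The functions $f_j(z_\theta)$, $\varphi_\theta$, $\bar x\dot f_j(z_\theta)(u-\mu)'$ and $\bar x\psi_\theta'$ are Lipschitz in $\theta\in\mathcal U$. Their envelopes and Lipschitz constants are bounded by a multiple of $1+\|\bar x\|$. By A5 they form Donsker classes [14, Theorems 2.5.6 and 2.7.11].

The last two families have mean zero and are uncorrelated with every $\varphi_\theta$. In Case I this holds because $\bar x$ is centered and independent of $u$. In Case S it holds because they are odd in $u$, while $\varphi_\theta$ is even. Consequently $(Z_n,W_n)$ converges weakly to a pair $(Z,W)$ of independent continuous Gaussian processes, and $\mathrm{vec}\,W(\theta)$ has covariance $S(\theta)\otimes Q$.

*Step 1: linearization.* Let $\hat\lambda_n$ be the sample version of (3.2) at the estimate. By the uniform law of large numbers on compact parameter sets, $\hat\lambda_n-\lambda(\hat\theta_n)\to0$. Let $\hat\psi_n$ be $\psi_{\hat\theta_n}$ with $\hat\lambda_n$ in place of $\lambda(\hat\theta_n)$. The rescaling argument of Lemma A.4, applied to the sample and to variations of $B$, gives the estimating equation of [5, Theorem 1]:

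$$P_n[\bar x\,\hat\psi_n(u-\Delta_n'\bar x)']=0 .$$

The Jacobians of the functions $\hat\psi_n$ are uniformly bounded and have a common bounded modulus of continuity $\omega$. The remainder of a first order expansion in $\Delta_n$ is thus at most a constant times

$$\|\Delta_n\|\,P_n\big[\|\bar x\|^2\omega(\|\Delta_n\|\|\bar x\|)\big]=o_P(\|\Delta_n\|).$$

Using the independence of $x$ and $u$ and the uniform law of large numbers, we obtain

$$0=n^{-1/2}W_n(\hat\theta_n)-Q\Delta_nH(\hat\theta_n)'+o_P(n^{-1/2}+\|\Delta_n\|).$$

Since $Q$ is nonsingular by A4,

$$n^{1/2}\Delta_n=Q^{-1}W_n(\hat\theta_n)H(\hat\theta_n)'^{-1}+o_P(1)=O_P(1).\tag{A.6}$$

*Step 2: expansion of the criterion.* This step is similar to the expansion of the optimal value of a stochastic program in Shapiro [12]. Let $\Lambda(\theta)$ be the value of $\log J$ at the feasible rescaling $(\mu,\sigma V)$ of $\theta$. Thus $\Lambda$ is invariant under rescaling and attains its minimum on $\Theta^*$.

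Suppose that $\theta$ is near $\Theta^*$ and $R_1(\theta)=\eta+\varepsilon$. Then $\sigma=1+\varepsilon/E[z_\theta\dot f_1(z_\theta)]+O(\varepsilon^2)$, and so, uniformly in such $\theta$,

$$\Lambda(\theta)=\frac1q\log\det V+\log R_2(\theta)+\frac{\lambda(\theta)\varepsilon}{R_2(\theta)}+O(\varepsilon^2).\tag{A.7}$$

Consider any random sequence of fits satisfying (2.2), with residuals $u-\mu-D_n'\bar x$ and $\theta_n=(\mu,V)$, such that $D_n=O_P(n^{-1/2})$ and $\mathrm{dist}(\theta_n,\Theta^*)\to0$ in probability. Expand the sample mean of $f_j$ in $D_n$. Its gradient at zero is $O_P(n^{-1/2})$ uniformly on $\mathcal U$, and its second derivative is bounded by a multiple of $P_n\|\bar x\|^2$. This sample mean therefore equals

$$R_j(\theta_n)+n^{-1/2}\mathbb G_nf_j(z_{\theta_n})+O_P(n^{-1}).$$

For $j=1$, the constraint gives $\varepsilon=-n^{-1/2}\mathbb G_nf_1(z_{\theta_n})+O_P(n^{-1})$. Combining the case $j=2$ with (A.7), we find

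$$\log J_n=\Lambda(\theta_n)+n^{-1/2}Z_n(\theta_n)+O_P(n^{-1}).\tag{A.8}$$

*Step 3: selection of the nuisance parameter.* By (A.6), expansion (A.8) applies to the τ-estimate. It also applies to the fit with $D_n=0$ obtained by rescaling a minimizer of $Z_n$ over $\Theta^*$ so that (2.2) holds. The rescaling factor tends to one. This second fit has minimal $\Lambda$, while the τ-estimate has minimal $J_n$. Hence, by asymptotic equicontinuity,

$$Z_n(\hat\theta_n)\le\min_{\Theta^*}Z_n+o_P(1).$$

The triples $(Z_n,W_n,\hat\theta_n)$ are tight. In any subsequential limit, the third component belongs to $\Theta^*$ and minimizes $Z$ there. By Lemma A.6, or trivially if $\Theta^*$ is a single point, it equals $\theta_\infty$. Since $\theta_\infty$ is a function of $Z$, it is independent of $W$.

Part (a) now follows from (A.6), jointly with $\hat\theta_n\to^D\theta_\infty$. Finally, $\hat Q_n\to Q$ and $\hat\Omega_n-\Omega(\hat\theta_n)\to0$ in probability, and $\Omega$ is continuous and positive definite on $\Theta^*$. This proves (b). □

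### A.4. Theorem 4

In both parts we take $B_0=0$.

**Proof of Theorem 4(a).** Here $J=V/2$ at feasible pairs. Let $F_0$ be the equal mixture of $N(-1,\varepsilon^2)$ and $N(1,\varepsilon^2)$. When $\varepsilon=0$, the feasible value at $\mu=0$ is $V=(1-2^{-1/3})^{-1}>4.8$, whereas $R_1(\delta_1,4.5)<1/2$. Thus, for a small fixed $\varepsilon>0$, the feasible pair with $\nu=\delta_0$ has $J>J_0$.

Let the regressor be Bernoulli(1/2), and let $m_{0n},m_{1n}$ be the fitted values in the two groups. Changing the signs of the errors in the second group preserves the distribution of the data, and maps solutions $(m_{0n},m_{1n})$ to solutions $(m_{0n},-m_{1n})$. If the slope $m_{1n}-m_{0n}$ tended to zero almost surely for every choice of solutions, so would $m_{1n}+m_{0n}$. Then $\nu_{\tilde B_n}\to\delta_0$, contradicting Lemma A.5. □

**Proof of Theorem 4(b).** Below, $c$ and $C$ denote positive absolute constants. Let $K$ be a large absolute constant, chosen last, and put $C_0=K^{3/2}$. Then $aK^3q^2\le1$. Let $\ell=Kq^{1/2}$ and $\varepsilon=aK$, so that

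$$\varepsilon\le a\ell^2\le1/(Kq).$$

For a unit vector $e$ and a large number $M$, define

$$F_1=\tfrac34N(0,I)+\tfrac14N(\ell e,\ell^2I),\qquad F_0=(1-\varepsilon)F_1+\varepsilon N(0,M^2I).$$

The mean of $F_1$ is $\bar m=\ell e/4$, and its covariance matrix is $\Sigma_1=\frac14(3+\ell^2)I+\frac3{16}\ell^2ee'$. Put

$$\Gamma(t)=3aq\det(\Sigma_1+t\bar m\bar m')^{1/q}.$$

Since $\bar m'\Sigma_1^{-1}\bar m=\ell^2/(12+7\ell^2)\in[1/19,1/7]$,

$$\Gamma(7/8)\ge(1+c/q)\,\Gamma(3/4),\qquad\Gamma(3/4)\ge\tfrac34aK^2q^2.\tag{A.9}$$

Write $V=\sigma N^{-1}$ with $\det N=1$, so that $J=\sigma Ef(az)$. Let the regressor be Bernoulli(1/4).

*A fit with nonzero slope.* Take intercept 0, slope $\bar m$, and $N$ proportional to $(\Sigma_1+\frac34\bar m\bar m')^{-1}$. Then $\mathrm{tr}\,N\le Cq$. The residual distribution has a $N(0,I)$ component of weight $\frac9{16}(1-\varepsilon)\ge0.55$. Hence $R_1\le0.45+3\,\mathrm{tr}\,N/\sigma$, and the feasible $\sigma$ is at most $Cq$.

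Under $F_1$ the residual has second moment matrix $\Sigma_1+\frac34\bar m\bar m'$. Using $f(\zeta)\le\min(3\zeta,1)$ and (A.9),

$$J_0\le\Gamma(3/4)+\varepsilon\sigma\le\Big(1+\frac C{Kq}\Big)\Gamma(3/4).\tag{A.10}$$

*Fits with zero slope.* Let $(\delta_\mu,V)$ be feasible. We show that

$$J(\delta_\mu,V)\ge\Big(1-\frac C{Kq}\Big)\Gamma(7/8).\tag{A.11}$$

We may assume $J\le\Gamma(1)$, and then $\sigma\le2\Gamma(1)/a$.

Since $P(z<1)\ge1/2$, this event has probability at least 1/4 under the component $N(0,I)$. Let $\lambda_j$ be the eigenvalues of $N$, and let $\mu_j$ be the coordinates of $\mu$ in its eigenbasis. Under that component,

$$\tfrac14\exp(-1)\le E\exp(-z)=\prod_j(1+2\lambda_j/\sigma)^{-1/2}\exp\Big(-\sum_j\frac{\lambda_j\mu_j^2}{\sigma+2\lambda_j}\Big).$$

This gives first $\mathrm{tr}\,N\le C\sigma$, and then $\mu'N\mu\le C\sigma$. Hence $E_{F_1}z\le C\ell^2$.

Each normal component satisfies $Ez^2\le3(Ez)^2$, so $E_{F_1}z^2\le12(E_{F_1}z)^2$. Since $f(\zeta)\ge3\zeta-3\zeta^2$, the contribution of $F_1$ to $J$ is at least

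$$\Big(1-\frac C{Kq}\Big)\,3a\big[\mathrm{tr}(N\Sigma_1)+(\mu-\bar m)'N(\mu-\bar m)\big].$$

The largest eigenvalue of $N$ is at least one, and the bound on $\sigma$ does not depend on $M$. We can thus choose $M$ so that $P(az\ge1)\ge1/2$ under $N(0,M^2I)$, for all the pairs considered. This component contributes at least $\varepsilon\sigma/2\ge caK\mu'N\mu$ to $J$. For large $K$,

$$(\mu-\bar m)'N(\mu-\bar m)+cK\mu'N\mu\ge\tfrac78\,\bar m'N\bar m .$$

Adding the two contributions and applying the arithmetic–geometric mean inequality to $\mathrm{tr}[N(\Sigma_1+\frac78\bar m\bar m')]$ gives (A.11).

For large $K$, (A.9)–(A.11) show that every feasible pair with $\nu$ a point mass has $J>J_0$. If the estimated slope tended to zero along a subsequence, Lemma A.5 would give such a pair with $J\le J_0$. Therefore $\liminf\|\Delta_n\|>0$ almost surely. □
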